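# Tight Information-Theoretic Generalization Bounds for Adaptive Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Neu, Dziugaite, Haghifam and Roy (2021) bounded the generalization error of SGD by local gradient statistics along its path and the flatness of its output. They suggested that the analysis should extend to adaptive stepsizes. We determine how far it extends for AdaGrad, RMSProp, Adam and AMSGrad. For SGD, the path statistics enter through a stepsize-weighted sum. For adaptive methods, this sum must be replaced by the area under a curve that plots the remaining stepsizes against the accumulated gradient noise. We prove an upper bound in terms of this area, and a matching lower bound on the true generalization error for every noise profile after the first pass over the data. Over $T$ steps, the area can exceed the sum by a factor of order $\sqrt T$. For AMSGrad, the SGD formula fails even with a constant stepsize and a single pass: in an explicit example it gives $O(n^{-1/3})$, while the true error is constant.

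## 1. Introduction

Much of modern machine learning is done with methods that divide each gradient coordinate by a running estimate of its magnitude. The standard examples are AdaGrad (Duchi et al., 2011), RMSProp, Adam (Kingma and Ba, 2015) and AMSGrad (Reddi et al., 2018). In these methods a training example moves the iterate when it is used, and it also changes the length of later steps. This paper asks how much generalization error the second effect can cause.

Our starting point is the work of Neu et al. (2021). Building on Russo and Zou (2016), Xu and Raginsky (2017) and Pensia et al. (2018), they analyze SGD through Gaussian perturbations that exist only in the proof. Their bound needs no convexity, Lipschitz constant or global smoothness, but it does need data-independent stepsizes. In their Section 5.3, they express the belief that rules like AdaGrad and Adam can be accommodated, and they leave the question open.

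Later work does not settle it. Wang and Mao (2022) and Peng et al. (2025) refine the bound for SGD. Partohaghighi (2026) lets the perturbations depend on the history, but explicitly leaves adaptive updates aside. Fu and Zheng (2023) cover Adam through the marginal variance of its output. They control this variance by a bound on the update norms, which does not shrink with the gradient noise. The stability bounds of Nguyen et al. (2022) assume Lipschitz and smooth losses, and grow exponentially with the horizon for Adam. On the negative side, Haghifam et al. (2023) show that perturbation bounds can be loose for gradient descent on convex problems. Our lower bounds concern the generalization error itself, so they constrain every method of proof.

Our main contribution is a pair of matching bounds for adaptive methods, stated in the preconditioned versions of the statistics of Neu et al. The upper bound rests on a nonlinear Hardy-type inequality for the map from gradient sequences to update sequences. For Adam, this map is known to be Lipschitz with a constant proportional to $1/\epsilon$, where $\epsilon$ is the stabilizer in the denominator (Dereich and Jentzen, 2024). Our inequality uses the actual preconditioner in place of $\epsilon$. The lower bound stores information about the data in the preconditioner, and then moves it into the parameters using gradients that contain no noise at all.

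**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $I(\cdot\,;\cdot)$ for mutual information, and $x_B$ for the restriction of a sequence $x$ to a set of times $B$. Intervals of times are sets of integers. Squares, roots, maxima and quotients of vectors are taken coordinatewise. The symbols $\xi,\xi_1,\xi_2,\dots$ denote standard Gaussian vectors, independent of everything else.

## 2. Background

Let $S=(Z_1,\dots,Z_n)$ be an i.i.d. sample and $S'$ an independent copy. The loss $\ell(w,z)\ge0$ is differentiable in $w$, and $\ell(w,Z)$ is $R$-subgaussian for every $w$. We write $L(w,S)$ for the average loss on $S$, $\bar g(w)=\mathbb E\nabla\ell(w,Z)$ for the population gradient, and $\mathrm{gen}(W)=\mathbb E[L(W,S')-L(W,S)]$. Xu and Raginsky (2017, Theorem 1) show that the output $W$ of any learning algorithm satisfies
$$|\mathrm{gen}(W)|\le\sqrt{2R^2I(W;S)/n}.\tag{1}$$

Fix minibatches $J_1,\dots,J_T\subseteq[n]$, and let $W_1$ be independent of $S$. Let $G_t$ be the average gradient at $W_t$ over $J_t$. Starting from $m_0=v_0=0$, the algorithms compute
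$$m_t=\alpha m_{t-1}+G_t,\qquad v_t=\beta v_{t-1}+G_t^2,\qquad U_t=\frac{m_t}{P_t},\qquad W_{t+1}=W_t-\eta_tU_t,$$
and output $W=W_{T+1}$. The following table gives the normalizer $P_t$ and defines three derived quantities.

| | $P_t$ | $\theta$ | $\kappa$ | $\lambda_t$ |
|---|---|---|---|---|
| Adam | $\sqrt{v_t}+\epsilon_t$ | $\alpha/\sqrt\beta$ | $0$ | $\log_2\big(P_t/(\sqrt\beta P_{t-1})\big)$ |
| AMSGrad | $\max_{k\le t}\sqrt{v_k}+\epsilon_t$ | $\alpha$ | $1-\beta$ | $\log_2(P_t/P_{t-1})$ |

We assume $\beta\in[1/2,1]$, $0\le\theta<1$ and $0<\epsilon_1\le\epsilon_2\le\cdots$, and we set $P_0=\epsilon_1$. The stepsizes $\eta_t>0$ are arbitrary for Adam and nonincreasing for AMSGrad. The customary factors $1-\alpha$ and $1-\beta$, along with Adam's bias corrections, are absorbed into $\eta_t$ and $\epsilon_t$, much as in Défossez et al. (2022). RMSProp is Adam with $\alpha=0$, and AdaGrad additionally has $\beta=1$.

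## 3. Generalization-error bounds for adaptive methods

Our results involve three quantities.

- The *value sensitivity* is $\Delta_\sigma=\mathrm{gen}(W)-\mathrm{gen}(W+\sigma\xi)$. Its absolute value is exactly the flatness term of Neu et al.

- The *preconditioned gradient deviation* is
$$D_t(\sigma)=\mathbb E\sum_j(1+\lambda_{t,j})\frac{\big(G_{t,j}-\bar g_j(W_t+\sigma\xi)\big)^2}{P_{t,j}^2}.$$
Adding and subtracting $\bar g(W_t)$ bounds it by twice the sum of their gradient variance and gradient sensitivity, both measured in this weighted norm. The weight $1+\lambda_{t,j}$ is at most $2$, except at steps where the new normalizer is more than double the value carried over. A problem has *profile* $x\in(0,\infty)^T$ *at level* $s$ if $D_t(\sigma)\le x_t^2$ for all $t$ and all $\sigma\in[0,s]$.

- The *area* of a profile is
$$\mathcal A(x)=\sum_{t=1}^TK_t\,(X_t-X_{t-1}),\qquad X_t=\Big(\sum_{k\le t}x_k^2\Big)^{1/2},\quad K_t=\Big(\sum_{k\ge t}\eta_k^2\Big)^{1/2}+\sqrt\kappa\sum_{k\ge t}\eta_k.$$

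**Theorem 1.** *On every problem with profile $x$ at level $s$,*
$$|\mathrm{gen}(W)|\le\frac{40}{1-\theta}\cdot\frac{R\,\mathcal A(x)}{s\sqrt n}+|\Delta_s|.$$

Our main result shows that the area cannot be replaced by anything of smaller order.

**Theorem 2.** *Fix the algorithm and its parameters, and suppose that $J_1,\dots,J_{t_0}$ partition $[n]$ for some $t_0<T$. Let $R,s>0$ and $x\in(0,\infty)^T$, and let $x^\circ$ be $x$ with its first $t_0$ entries set to zero. There is a problem with a smooth, bounded, $R$-subgaussian loss and $W_1=0$ that has profile $x$ at level $s$ and satisfies*
$$\mathrm{gen}(W)\ge\frac{1}{13000}\cdot\frac{R\,\mathcal A(x^\circ)}{s\sqrt n},\qquad |\Delta_\sigma|\le\frac{\mathrm{gen}(W)}{100}\quad\text{for all }\sigma\le s.$$

Both theorems are proved in Section 4. They determine the worst case of $|\mathrm{gen}(W)|-|\Delta_s|$, up to a constant depending only on $\theta$, whenever $\mathcal A(x^\circ)$ is comparable to $\mathcal A(x)$. This holds, for instance, for constant stepsizes and profiles once $T\ge2t_0$. With full batches, $t_0=1$ and only the first step is discounted.

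### 3.1 Comparison with SGD

Given perturbation levels $\sigma_1,\dots,\sigma_T>0$, write $\sigma_{1:t}^2=\sum_{k<t}\sigma_k^2$. Substituting the adaptive stepsizes $\eta_t/P_t$ into Theorem 1 of Neu et al. suggests that the error is at most a constant times
$$R\sqrt{\frac1n\sum_{t=1}^T\frac{\eta_t^2}{\sigma_t^2}D_t(\sigma_{1:t})},\tag{2}$$
plus $|\Delta_{\sigma_{1:T+1}}|$. Choosing $\sigma_t^2\propto\eta_tx_t$ with total variance $s^2$ makes (2) at most $R\sum_t\eta_tx_t/(s\sqrt n)$. So the counterpart of the area for SGD is the sum $\sum_t\eta_tx_t$. For $\eta_t=1$, the two have the following orders.

| Profile | Sum | Area for Adam | Area for AMSGrad |
|---|---|---|---|
| $x_t=1$ for all $t$ | $T$ | $T$ | $T(1+\sqrt{\kappa T})$ |
| $x_t=1$ for $t\le k\le T/2$, negligible later | $k$ | $\sqrt{kT}$ | $\sqrt{kT}(1+\sqrt{\kappa T})$ |

For Adam, the substitution is valid whenever $\eta_t/\sigma_t$ is nonincreasing (Theorem 5 below). To this extent, the expectation of Neu et al. is correct. For general perturbations, the second row and Theorem 2 show that (2) can be too small by a factor of order $\sqrt T$.

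Since $K_t$ involves all *future* stepsizes, a warm-up phase does not discount the noise observed during it, as it would for SGD.

### 3.2 Comparison between Adam and AMSGrad

AMSGrad was introduced to repair the convergence of Adam. The first row of the table shows that its running maximum has a polynomial cost in our setting, even at a constant noise level. The cost already appears in a single pass, where every stochastic gradient is unbiased.

**Proposition 3.** *Fix $\beta\in[1/2,1)$ and run AMSGrad with $\alpha=0$, $\eta_t=\epsilon_t=1$, $T=n$ and $J_t=\{t\}$. For all large $n$, there is a problem with $R=1$ and $\mathrm{gen}(W)\ge1/20$ on which both (2) and $|\Delta_{\sigma_{1:T+1}}|$ are $O(n^{-1/3})$ for the constant choice $\sigma_t=n^{1/3}$.*

In this example, the gradient of a data point along the path is the all-ones vector plus a standard basis vector. The maximum permanently records which basis vectors have appeared. The proof is in Appendix B. By Theorem 5, no such example exists for Adam.

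## 4. Analysis

It suffices to analyze AMSGrad. To see this, multiply Adam's $G_t$, $m_t$, $\sqrt{v_t}$, $\epsilon_t$ and $P_t$ by $\beta^{-t/2}$. The rescaled variables follow the recursion with momentum $\theta$, decay $1$ and nondecreasing stabilizers. With decay $1$, the running maximum has no effect, so this is AMSGrad with $\kappa=0$. The updates $U_t$, the weights $\lambda_t$ and all ratios of gradients to normalizers are unchanged.

We work with this *reduced recursion* throughout. Its momentum is $\theta$, its decay is $\beta=1-\kappa$, and $0<P_0\le\epsilon_1$.

### 4.1 The upper bound

We compare the actual updates with those the algorithm would make if it were fed population gradients. The two runs have different normalizers, and we want a bound that involves only the actual one. The following deterministic lemma, proved in Appendix A, provides it.

**Lemma 4.** *Feed scalar sequences $g$ and $h$ to the reduced recursion, and let $U$ and $U'$ be the resulting updates. Let $P_k$ and $\lambda_k$ refer to the run on $g$. For all $1\le u\le N$,*
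$$\sum_{t=u}^N(U_t-U_t')^2\le\frac{400}{(1-\theta)^2}\sum_{k=1}^N\big(1+\lambda_k+\kappa(N-k+1)\big)\frac{(g_k-h_k)^2}{\max\{P_k,\epsilon_u\}^2}.$$

Following Neu et al., define the perturbed path by $\widetilde W_1=W_1$ and $\widetilde W_{t+1}=\widetilde W_t-\eta_tU_t+\sigma_t\xi_t$. Thus $\widetilde W_t$ equals $W_t$ plus independent Gaussian noise of level $\sigma_{1:t}$.

**Theorem 5.** *For any positive $\sigma_1,\dots,\sigma_T$, let $\rho_t=\max_{k\ge t}\eta_k^2/\sigma_k^2$. Then*
$$I(\widetilde W_{T+1};S)\le\frac{200}{(1-\theta)^2}\sum_{t=1}^T\Big(\rho_t+\kappa\sum_{k\ge t}\rho_k\Big)D_t(\sigma_{1:t}).$$

**Proof.** Let $U_t'$ be the update obtained by feeding $\bar g(\widetilde W_1),\dots,\bar g(\widetilde W_t)$ to the algorithm. It is a function of the perturbed path alone. The transitions $\mathcal N(\widetilde W_t-\eta_tU_t',\sigma_t^2I)$ therefore define a law on paths from $W_1$ that does not depend on $S$.

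Given $(S,W_1)$, the true transitions are $\mathcal N(\widetilde W_t-\eta_tU_t,\sigma_t^2I)$. Mutual information is at most the expected relative entropy to any law that does not depend on $S$. Data processing and the chain rule thus give
$$I(\widetilde W_{T+1};S)\le I(\widetilde W_2,\dots,\widetilde W_{T+1};S\mid W_1)\le\sum_{t=1}^T\frac{\eta_t^2}{2\sigma_t^2}\,\mathbb E\|U_t-U_t'\|^2.\tag{3}$$

Set $\rho_{T+1}=0$, so that $\eta_t^2/\sigma_t^2\le\rho_t=\sum_{N\ge t}(\rho_N-\rho_{N+1})$ with nonnegative summands. Apply Lemma 4 with $u=1$ to each coordinate, multiply by $\rho_N-\rho_{N+1}$, and sum over $N$. The normalized squared deviation at step $k$ receives the weight
$$(1+\lambda_k)\rho_k+\kappa\sum_{t\ge k}\rho_t\le(1+\lambda_k)\Big(\rho_k+\kappa\sum_{t\ge k}\rho_t\Big).$$
Taking expectations and substituting into (3) completes the proof. ∎

**Proof of Theorem 1.** Let $H_t=(\sum_{k\ge t}\eta_k^2)^{1/2}$, and choose
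$$\sigma_t^2=\frac{s^2}{\Phi}\,\eta_tX_t\Big(\frac{\eta_t}{H_t}+\sqrt\kappa\Big),$$
where $\Phi$ is such that $\sum_t\sigma_t^2=s^2$. Since $\eta_t^2/H_t\le2(H_t-H_{t+1})$, summation by parts gives
$$\Phi\le2\sum_tX_t(K_t-K_{t+1})=2\mathcal A(x).$$

The ratio $\eta_t^2/\sigma_t^2=\Phi/\big(s^2X_t(H_t^{-1}+\sqrt\kappa\,\eta_t^{-1})\big)$ is nonincreasing, so it equals $\rho_t$. Using $x_t^2/X_t\le2(X_t-X_{t-1})$ and summing by parts again, we get
$$\sum_t\Big(\rho_t+\kappa\sum_{k\ge t}\rho_k\Big)x_t^2=\sum_t\rho_t(x_t^2+\kappa X_t^2)\le\frac{\Phi}{s^2}\sum_t\Big(\frac{H_tx_t^2}{X_t}+\sqrt\kappa\,\eta_tX_t\Big)\le\frac{4\mathcal A(x)^2}{s^2}.$$
Now apply Theorem 5 and (1) to $\widetilde W_{T+1}$, and use $\mathrm{gen}(W)=\mathrm{gen}(\widetilde W_{T+1})+\Delta_s$. ∎

### 4.2 Two tools for the lower bound

It is convenient to let the loss change over time. A *staged problem* has a finite data space and functions $f_1,\dots,f_{T+1}$ of $(y,z)$. Each is smooth, bounded and $R$-subgaussian, with bounded gradient. The algorithm starts at $Y_1=0$, uses $f_t$ at step $t$, and is evaluated on $f_{T+1}$. We define $D_t$ using $f_t$, and define $\mathrm{gen}$ and $\Delta_\sigma$ using $f_{T+1}$.

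**Lemma 6.** *For every staged problem and all $s,\zeta>0$, there is an ordinary problem with a smooth, bounded, nonnegative, $R$-subgaussian loss and the same generalization error. Its values $D_t(\sigma)$ and $\Delta_\sigma$ are within $\zeta$ of the staged ones for all $t$ and $\sigma\le s$.*

**Proof.** We add coordinates that serve as a clock. Let $0=c_1<\dots<c_{T+1}$ be the iterates of the scalar algorithm under the constant gradient $-\epsilon_1/T$. Choose smooth functions $\chi_t:\mathbb R\to[0,1]$ with disjoint compact supports and $\chi_t=1$ near $c_t$. Choose a smooth, compactly supported $\psi_0$ with slope $-\epsilon_1/T$ near $c_1,\dots,c_T$. For $c\in\mathbb R^N$ with coordinate average $\bar c$, set
$$\ell((y,c),z)=\text{const}+N\psi_0(\bar c)+\sum_{t=1}^{T+1}\chi_t(\bar c)f_t(y,z),$$
where the constant makes $\ell$ nonnegative. At each point, at most one term depends on $z$, so $\ell$ is $R$-subgaussian. By induction, the iterates are $(Y_t,c_t\mathbf 1)$, which preserves the generalization error.

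A perturbation of level $\sigma\le s$ changes $\bar c$ by a Gaussian of variance at most $s^2/N$. Outside an event of probability $e^{-\Omega(N)}$, the integrands defining $D_t(\sigma)$ and $\Delta_\sigma$ therefore agree with the staged ones. On that event they are $O(N)$. Taking $N$ large proves the claim. ∎

In a staged problem, we can *prescribe* the gradient of each data point $z$ at step $t$ to be any vector $g_t(z)$. Let $h_t=\mathbb Eg_t(Z)$ and take
$$f_t(y,z)=\sum_jh_{t,j}\,b\,\psi(y_j/b)+\sum_j\big(g_{t,j}(z)-h_{t,j}\big)\varphi(y_j).\tag{4}$$
Here $\psi$ and $\varphi$ are smooth and compactly supported, and $\psi(r)=r$ on $[-1,1]$. The prescribed run visits only finitely many coordinate values over all samples. We require $\varphi'=1$ at each of them, with $\sup|\varphi|$ small enough to make $f_t$ $R$-subgaussian. For large $b$, the gradients along the run are as prescribed. As $b\to\infty$, $D_t(\sigma)$ converges, uniformly in $\sigma\le s$, to the value obtained by replacing $\bar g$ with $h_t$.

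The second tool is a scalar input that we call an *episode*. Its first gradient sets the scale of the normalizer. Its second gradient changes the normalizer according to a small parameter $y$. The remaining gradients do not depend on $y$, but they turn that change into a displacement.

**Lemma 7.** *Let $2\le\tau\le c\le e\le e'\le T$, $I=[c,e]$ and $q_k=\eta_k/\|\eta_I\|+\sqrt\kappa$. Feed the reduced recursion the input $-1$ at time $\tau-1$, the input $1+y$ at time $\tau$, the input $-q_k/4$ at each time $k\in I$ with $k>\tau$, and zero otherwise. Suppose that the stabilizers are nonnegative, and at most $1/10$ up to time $e$. Then $F(y)=\sum_{k=\tau-1}^{e'}\eta_kU_k$ is Lipschitz on $[-1/8,1/8]$, and almost everywhere on this interval*
$$F'(y)\ge\frac1{30}\Big(\|\eta_I\|+\sqrt\kappa\sum_{k\in I}\eta_k\Big)\ge\frac{K_c-K_{e+1}}{30}.$$
*Moreover, $\sqrt{v_k}\le1.6$ for all $k$.*

**Proof.** Put $g=1+y$. Then $v_{\tau-1}=1$ and $v_\tau=\beta+g^2\in[1.26,2.27]$, and $g^2/v_\tau\le3/4$. For $l\ge\tau$ we have $v_l=\beta^{l-\tau}v_\tau+r_l$, where $r_l\ge0$ does not depend on $g$. Minkowski's inequality and $\kappa\sum_{i<l}\beta^i\le1$ give $r_l\le1/4$.

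Fix $k\ge\tau$ and let $\nu=\max_{l\le k}\sqrt{v_l}$. We have $v_\tau\le\nu^2\le v_\tau+1/4$, so $\nu\le1.6$. Every maximizer $l$ satisfies $l\ge\tau$ and $\beta^{l-\tau}\ge3/4$. As a maximum of finitely many smooth functions, $\nu$ is Lipschitz in $g$. Almost everywhere, $\nu'=\beta^{l-\tau}g/\nu$ for a maximizer $l$. Hence $\nu'\ge0.41$ and $g\nu'/P_k\le g^2/v_\tau\le3/4$.

The momentum is $m_k=\theta^{k-\tau}g-\mu_k$, where $\mu_k\ge0$ does not depend on $g$. For $k\in I$ with $k>\tau$, we have $\mu_k\ge q_k/4$. Differentiating gives
$$\frac{dU_k}{dg}=\frac{\theta^{k-\tau}}{P_k}\Big(1-\frac{g\nu'}{P_k}\Big)+\frac{\mu_k\nu'}{P_k^2}.$$
Both terms are nonnegative. For $k\in I$ we have $P_k\le1.7$ and $q_k\le2$. If $k=\tau$, the first term is at least $1/6.8\ge q_k/30$. If $k>\tau$, the second term is at least $q_k/30$. Summing with weights $\eta_k$ gives the first inequality, and the triangle inequality gives the second. ∎

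### 4.3 The lower bound

**Proof of Theorem 2.** By Lemma 6, it suffices to construct a staged problem that meets the conditions on $D_t$ and $\Delta_\sigma$ with room to spare.

*Step 1: dividing the area into blocks.* Partition $[t_0+1,T]$ into consecutive maximal intervals $B_1,\dots,B_r$ on which $\lceil\log_2K_t\rceil$ is constant. Call the values $n_1>\dots>n_r$. Put $c_0=t_0$, $c_i=\max B_i$ and $e_i=c_{\min\{i+1,r\}}$. Then
$$\mathcal A(x^\circ)\le\sum_i2^{n_i}\|x_{B_i}\|,\qquad K_{c_i}-K_{e_i+1}\ge2^{n_i-1}-2^{n_i-2}=2^{n_i}/4.$$
Choose a residue class $\mathcal I\subseteq[r]$ modulo $3$ such that $\sum_{i\in\mathcal I}2^{n_i}\|x_{B_i}\|\ge\mathcal A(x^\circ)/3$. The intervals $[c_{i-1},e_i]$ for $i\in\mathcal I$ are disjoint.

*Step 2: the minibatch gradients.* Let $Z$ be uniform on $\{\pm1\}^d$, with $d$ large, and let $\bar Z$ be the mean of $S$. Thus $\mathbb E\bar Z_j^2=1/n$. For each $i\in\mathcal I$, assign a time $\tau_{ij}\in B_i$ to every coordinate $j\in[d]$. For large $d$, we can do this so that each $t\in B_i$ is used at most $2dx_t^2/\|x_{B_i}\|^2$ times. Set
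$$a_i=\|x_{B_i}\|\sqrt{n/(8d)}.$$

For each $i\in\mathcal I$, coordinate $j$ receives the episode with $(\tau,c,e)=(\tau_{ij},c_i,e_i)$ and $y=a_i\bar Z_j$, multiplied by $M^i$. The scale $M$ is taken large after $d$ is fixed. The desired gradients then have the form
$$G_{t,j}=h_{t,j}+\gamma_{t,j}\bar Z_j,$$
where $h$ and $\gamma$ are deterministic and $\gamma_t=0$ for $t\le t_0$.

*Step 3: realizing these gradients.* With full batches, use (4) with $g_{t,j}(z)=h_{t,j}+\gamma_{t,j}z_j$.

For general minibatches, we record the sample in tiny parameter changes, an idea familiar from Abbe and Sandon (2020). Add one coordinate for each pair $(t,z')$ with $t\le t_0$ and $z'\in\{\pm1\}^d$. Prescribe its gradient to be $\zeta(\mathbf 1\{z=z'\}-2^{-d})$ at step $t$ and zero otherwise. After step $t$, its position is a strictly monotone function of the number of copies of $z'$ in minibatch $t$. So for $t>t_0$, each possible value $p$ of $Y_t$ determines the sample $S(p)$ up to order.

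On the original coordinates, prescribe $h_t$. For each $t>t_0$ and each such $p$, add to $f_t$ the term
$$\phi_p(y)\,\frac{\mathbf 1\{z\in S(p)\}-\pi_p}{1-\pi_p},\qquad\pi_p=\Pr(Z\in S(p))\le\tfrac12.$$
Here the $\phi_p$ are smooth, bounded by $R$, and supported in small disjoint neighborhoods of the points $p$. The gradient $\nabla\phi_p(p)$ equals $(\gamma_{t,j}\bar Z_j)_j$, computed from $S(p)$, and is zero in the added coordinates. The fraction has mean zero and absolute value at most $1$, and it equals $1$ on every training point. Hence the minibatch gradients are as desired, the population gradient is unchanged, and $f_t$ is $R$-subgaussian.

*Step 4: the profile.* The deviation $G_{t,j}-h_{t,j}$ is nonzero only when $t=\tau_{ij}$ for some $i\in\mathcal I$, in which case it equals $M^ia_i\bar Z_j$. At that time $P_{t-1,j}\ge M^i$, while $P_{t,j}\le2M^i$ for large $d$ and $M$. Thus $\lambda_{t,j}\le1$, and for $t\in B_i$,
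$$D_t(\sigma)\le\frac{2dx_t^2}{\|x_{B_i}\|^2}\cdot\frac{2a_i^2}{n}+o(1)=\frac{x_t^2}2+o(1).$$
The $o(1)$ term vanishes as $\zeta\to0$ and $b\to\infty$, uniformly in $\sigma\le s$. At all other times, $D_t(\sigma)=o(1)$.

*Step 5: the generalization error.* As $M\to\infty$, each episode dominates the stabilizers and all earlier inputs. For each of the finitely many samples, it follows that
$$Y_{T+1,j}\to-\sum_{i\in\mathcal I}F_{ij}(a_i\bar Z_j).$$
Here $F_{ij}$ is the function in Lemma 7 with zero stabilizers. Its endpoint $e'$ is the last step before the next episode, or $T$ for the last episode. These functions belong to a finite family that does not depend on $d$.

Define
$$y_j^*=-\sum_{i\in\mathcal I}F_{ij}(0),\qquad\Psi_j=\sum_{i\in\mathcal I}\big(F_{ij}(a_i\bar Z_j)-F_{ij}(0)\big).$$
For large $d$, we have $a_i\le1/8$ and $|\Psi_j|\le10s$. Lemma 7 and Step 1 give
$$\bar Z_j\Psi_j\ge\bar Z_j^2\sum_{i\in\mathcal I}\frac{2^{n_i}a_i}{120}\ge\bar Z_j^2\,\frac{\mathcal A(x^\circ)}{360}\sqrt{\frac n{8d}}.$$

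The final loss is
$$f_{T+1}(y,z)=\frac R{\sqrt d}\sum_{j=1}^dz_j\sin\frac{y_j-y_j^*}{10s}.$$
For every $y$, it has mean zero and is $R$-subgaussian. Since $\sin(r)/r\ge4/5$ for $|r|\le1$,
$$\lim_{M\to\infty}\mathrm{gen}=\frac R{\sqrt d}\sum_j\mathbb E\Big[\bar Z_j\sin\frac{\Psi_j}{10s}\Big]\ge\frac{0.08}{360\sqrt8}\cdot\frac{R\,\mathcal A(x^\circ)}{s\sqrt n}.$$
The constant on the right exceeds $1/13000$.

Finally, Gaussian smoothing at level $\sigma$ multiplies $f_{T+1}$ by $e^{-\sigma^2/(200s^2)}$. Therefore $0\le\Delta_\sigma\le\mathrm{gen}/200$ for $\sigma\le s$. Choosing $d$, then $M$, then $\zeta$, then $b$ completes the construction. ∎

## 5. Extensions

This section examines two features of the main results. The proofs are in Appendix B.

### 5.1 Gradients of bounded size

For Adam with $\beta<1$, undoing the rescaling makes the gradients in an episode decay like $\beta^{t/2}$. A long episode therefore needs a wide range of gradient sizes. If that range is limited, Adam has a finite effective memory, and the worst-case loss relative to the SGD formula is the square root of its length.

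**Proposition 8.** *Run Adam with $\beta<1$, $\eta_t=\eta$, $\epsilon_t=\epsilon$ and $T\ge2$. For $\Lambda\ge400$, put*
$$\tau_\Lambda=\Big\lceil\frac{2\log\Lambda}{\log(1/\beta)}\Big\rceil,\qquad\mathcal B(x)=\sqrt{\min\{T,\tau_\Lambda\}}\;\sum_t\eta x_t.$$
*If $P_{t,j}\le\Lambda\epsilon$ almost surely for all $t,j$, then Theorem 1 holds with $4\mathcal B(x)$ in place of $\mathcal A(x)$.*

*Conversely, fix $R,s,x_2>0$ and let $x_t=x_2/T$ for $t\ne2$. There is a full-batch problem with $P_{t,j}\le\Lambda\epsilon$ and profile $x$ at level $s$ such that $\mathrm{gen}(W)\ge cR\mathcal B(x)/(s\sqrt n)$ and $|\Delta_s|\le\mathrm{gen}(W)/100$. Here $c>0$ is universal.*

### 5.2 The logarithmic weight

Without the weight $1+\lambda_{t,j}$, an arbitrarily large noisy gradient would contribute only about one unit to $D_t$. Its effect on later steps nevertheless keeps growing with its size. For this reason the weight cannot be dropped, even for AdaGrad with constant stepsizes and perturbations.

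**Proposition 9.** *Run full-batch AdaGrad with $\eta_t=\epsilon_t=1$. For all $n$ and all large $T$, there is a problem with $R=1$ and $\mathrm{gen}(W)\ge1/4$ with the following property. For $\sigma_t=T^{1/3}$, both $|\Delta_{\sigma_{1:T+1}}|$ and the version of (2) with $\lambda$ set to zero are $O(T^{-1/3})$.*

## 6. Discussion

The perturbation method of Neu et al. extends to the common adaptive algorithms, but the noise at each step must be weighed against all the steps that follow it. Theorem 2 shows that this cost belongs to the algorithms, and that no other analysis based on the same statistics can avoid it.

The results have several limits. Our problems are artificial and high-dimensional, so they do not show that adaptive methods generalize poorly in practice. The upper bound is most useful when gradient noise is small relative to the normalizer. When noise dominates in every coordinate, $D_t$ scales with the dimension. The two main theorems also differ by a factor of order $1/(1-\theta)$, and Theorem 2 does not account for noise in the first pass.

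We leave two questions open. One is the exact worst case for a single pass. The other is whether Lemma 4 has an analogue for full-matrix preconditioners, which can rotate later updates as well as rescale them.

## Appendix A. The proof of Lemma 4

Let $Q_t$ be the normalizer of the run on $h$. Write
$$\delta_k=g_k-h_k,\qquad E_t=\sum_{k\le t}\delta_k^2,\qquad\bar P_k=\max\{P_k,\epsilon_u\}.$$
Let $\mathcal E^2$ denote the sum on the right-hand side of the lemma, without its prefactor. Let $a_t$ and $b_t$ be $1-\theta$ times the momenta of the two runs. We must show that $(a_t/P_t-b_t/Q_t)_{t\in[u,N]}$ has norm at most $20\mathcal E$.

Both normalizers are nondecreasing, and $P_0=Q_0$. Also, $P_t\ge\bar P_k$ whenever $t\ge\max\{k,u\}$. Each $\sqrt{v_k}$ is a weighted Euclidean norm of the inputs with weights at most $1$, so
$$|P_t-Q_t|\le\sqrt{E_t}.\tag{5}$$

Summing $g_t^2=v_t-v_{t-1}+\kappa v_{t-1}$ over an interval $I$ with right endpoint $e$ gives $\sum_{t\in I}g_t^2\le(1+\kappa|I|)P_e^2$. With the convention $g_t=0$ for $t\le0$, we have $a_t=\sum_{i\ge0}(1-\theta)\theta^ig_{t-i}$. Jensen's inequality and the monotonicity of the normalizers then give
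$$\sum_{t\in I}a_t^2\le(1+\kappa|I|)P_e^2,\qquad\sum_{t\in I}b_t^2\le(1+\kappa|I|)Q_e^2.\tag{6}$$

Call a time $t\in[u,N]$ *bad* if $Q_t<P_t/4$. Let $Q_t^*=\max\{Q_t,P_t/4\}$, which is at least as close to $P_t$ as $Q_t$ is. Adding and subtracting $b_t/Q_t^*$ and using (5), we obtain
$$\Big|\frac{a_t}{P_t}-\frac{b_t}{Q_t}\Big|\le4\frac{|a_t-b_t|}{P_t}+4\frac{|a_t|\sqrt{E_t}}{P_t^2}+\frac{|b_t|}{Q_t}\mathbf 1\{t\text{ is bad}\}.\tag{7}$$

*The first term.* By Jensen's inequality,
$$\sum_{t=u}^N\frac{(a_t-b_t)^2}{P_t^2}\le\sum_{t=u}^N\sum_{k\le t}(1-\theta)\theta^{t-k}\frac{\delta_k^2}{\bar P_k^2}\le\mathcal E^2.$$

*The second term.* We use the classical dyadic proof of Hardy's inequality. Fix $k$, and split $[\max\{k,u\},N]$ into the intervals $I_i$, $i\ge0$, on which $2^i\le P_t^2/\bar P_k^2<2^{i+1}$. By (6),
$$\sum_{t=\max\{k,u\}}^N\frac{a_t^2}{P_t^4}\le\sum_{i\ge0}\frac{(1+\kappa|I_i|)2^{1-i}}{\bar P_k^2}\le\frac{4+2\kappa(N-k+1)}{\bar P_k^2}.$$
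Multiplying by $\delta_k^2$ and summing over $k$ gives $\sum_{t=u}^Na_t^2E_t/P_t^4\le4\mathcal E^2$.

*The third term.* Assume that a bad time exists, and let $t_1$ be the first. Let $\mathcal L$ be the set of integers $i$ such that $Q_t\in[2^i,2^{i+1})$ at some bad time. For each $i\in\mathcal L$, apply (6) to the interval of times in $[t_1,N]$ at which $Q_t$ lies in this range. This yields
$$\sum_{t\text{ bad}}\frac{b_t^2}{Q_t^2}\le4|\mathcal L|+4\kappa(N-t_1+1).\tag{8}$$

By (5), $E_{t_1}\ge\frac9{16}P_{t_1}^2$, and hence $1\le2\sum_{k\le t_1}\delta_k^2/\bar P_k^2$. Therefore
$$\kappa(N-t_1+1)\le2\sum_{k\le N}\kappa(N-k+1)\frac{\delta_k^2}{\bar P_k^2}.\tag{9}$$

It remains to count $\mathcal L$. Fix $i\in\mathcal L$ and a bad time $t$ that witnesses it. Then $P_t>2^{i+2}$ and $2^{i+1}>Q_t\ge\epsilon_u$. Let $\tau_i\le t$ be the first time at which $P$ is at least $2^{i+2}$. We have $Q_{\tau_i}<2^{i+1}\le P_{\tau_i}/2$. It follows that $\tau_i\ge1$ and, by (5), that $1\le4E_{\tau_i}/P_{\tau_i}^2$. Summing over $i$ gives
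$$|\mathcal L|\le4\sum_{k\le N}\delta_k^2\sum_{i\in\mathcal L:\,\tau_i\ge k}P_{\tau_i}^{-2}.$$

If $\tau_i\ge k$, then $2^{i+2}>\bar P_{k-1}$ and $P_{\tau_i}\ge\max\{\bar P_k,2^{i+2}\}$. At most $1+\lambda_k$ powers of two lie in $(\bar P_{k-1},\bar P_k]$, and each contributes at most $\bar P_k^{-2}$. The larger powers contribute at most $\frac43\bar P_k^{-2}$ in total. Hence
$$|\mathcal L|\le4\sum_{k\le N}\Big(\frac73+\lambda_k\Big)\frac{\delta_k^2}{\bar P_k^2}.$$
Together with (9), this bounds (8) by $49\mathcal E^2$.

Applying Minkowski's inequality to (7) now bounds the norm by $(4+8+7)\mathcal E\le20\mathcal E$. ∎

## Appendix B. The proofs of Propositions 3, 8 and 9

Propositions 3 and 9 use the same final loss. Suppose that each data point has a label $j(z)$ that is uniform on $[2n]$, and that $y\in\mathbb R^{2n}$. Suppose also that:

- every coordinate whose label is absent from $S$ ends at the same value $y^*$;
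- in expectation, at least $pn$ coordinates end at or above $y^*+\omega$, for some $\omega>0$.

Let $\phi:\mathbb R\to[0,1]$ be a fixed smooth function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Write $\phi_j=\phi((y_j-y^*)/\omega)$ and take $f_{T+1}(y,z)=1-\phi_{j(z)}$. At the final iterate, $\phi_j=0$ for absent labels, so
$$\mathrm{gen}=\mathbb E\Big[\frac1n\sum_{i=1}^n\phi_{j(Z_i)}-\frac1{2n}\sum_j\phi_j\Big]\ge\frac1{2n}\mathbb E\sum_j\phi_j\ge\frac p2.\tag{10}$$
Taylor's theorem in the single coordinate $j(z)$ gives $|\Delta_\sigma|=O(\sigma^2/\omega^2)$. In both examples, we prescribe the gradients by (4) and then apply Lemma 6.

**Proof of Proposition 3.** Let $z$ be its own label, and prescribe $g_t(z)=\mathbf 1+\mathbf e_z$ for all $t$. For $t\ge1$, we have $P_{t,j}\ge2$ and $\lambda_{t,j}\le2$. Thus $D_t(\sigma)\le3/4+o(1)$, which we can make at most $1$ for all $\sigma\le n^{5/6}$.

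A coordinate with an absent label has $v_t=(1-\beta^t)/\kappa$. It moves downward by at least $1/(\sqrt{1/\kappa}+1)$ at every step.

Now consider a label that appears exactly once, at a time $t\in(n/4,n/2]$. For large $n$, its coordinate has $v_t=(1-\beta^t)/\kappa+3\ge1/\kappa+2$. Step $t$ has length at most $1$, and each later step has length at most $1/(\sqrt{1/\kappa+2}+1)$. This coordinate therefore ends at least $\omega=c_\beta n$ above $y^*$, for a constant $c_\beta>0$.

Since $(1-\frac1{2n})^{n-1}\ge\frac12$, the expected number of such labels is at least $n/10$ for large $n$. By (10), $\mathrm{gen}\ge1/20$. With $\sigma_t=n^{1/3}$, expression (2) is at most $n^{-1/3}$. Also $\sigma_{1:T+1}^2=n^{5/3}$, so $|\Delta_{\sigma_{1:T+1}}|=O(n^{-1/3})$. ∎

**Proof of Proposition 8.** For the upper bound, split $[1,T]$ into consecutive windows $I_1,I_2,\dots$ of length $\tau_\Lambda$, the last possibly shorter. In the reduced recursion, $P_k\le\Lambda\epsilon\beta^{-k/2}$ and $\epsilon_u=\epsilon\beta^{-u/2}$. Let $u$ be the first time in $I_r$, and let $k\in I_{r'}$ with $r'\le r$. Since $\beta^{\tau_\Lambda}\le\Lambda^{-2}$,
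$$\frac{P_k^2}{\max\{P_k,\epsilon_u\}^2}\le\min\{1,\Lambda^2\beta^{u-k}\}\le4^{2-(r-r')}.$$

For any perturbations of total variance $s^2$, Lemma 4 then gives
$$\sum_{t\in I_r}\mathbb E\|U_t-U_t'\|^2\le\frac{400\,d_r^2}{(1-\theta)^2},\qquad d_r=\sum_{r'\le r}2^{2-(r-r')}\|x_{I_{r'}}\|.$$
Choose $\sigma_t^2=s^2d_r/(|I_r|\sum_id_i)$ for $t\in I_r$. By (3),
$$I(\widetilde W_{T+1};S)\le\frac{200\,\eta^2\min\{T,\tau_\Lambda\}\,(\sum_rd_r)^2}{(1-\theta)^2s^2}.$$
Since $\sum_rd_r\le8\sum_tx_t$, inequality (1) proves the first claim.

For the converse, repeat the full-batch construction of Section 4.3 with a single episode. Take $\tau=c=2$, $e=\min\{T,\lfloor\tau_\Lambda/2\rfloor\}$, $e'=T$, amplitude $x_2\sqrt{n/(8d)}$ and scale $M=10\epsilon\beta^{-e/2}$. After division by $M$, the reduced stabilizers are at most $1/10$ up to time $e$. Lemma 7 therefore applies directly, with no limit in $M$, and gives a slope of at least $\eta\sqrt{e-1}/30$.

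Steps 4 and 5 give the required profile and value sensitivity, and an error of at least a universal constant times $R\eta x_2\sqrt{e-1}/(s\sqrt n)$. This has the claimed order, because $\sum_tx_t\le2x_2$ and $e-1\ge\min\{T,\tau_\Lambda\}/4$.

In the original scaling, $P_{t,j}\le1.6M+\epsilon\le\epsilon\big(16(2\Lambda^2)^{1/4}+1\big)\le\Lambda\epsilon$. The clock coordinates of Lemma 6 have $P_{t,j}\le2\epsilon$. ∎

**Proof of Proposition 9.** Let $z=(j,\varsigma)$ be uniform on $[2n]\times\{\pm1\}$. Prescribe $g_1(z)=\varsigma\,n2^T\mathbf e_j$, and $g_t(z)=2^{t-2}\mathbf 1$ for $t\ge2$.

A coordinate with an absent label moves downward by at least $1/3$ at each step $t\ge2$. A coordinate whose label appears exactly once has $P_t\ge2^T$ for all $t\ge1$, so it moves by at most $2$ in total. Thus (10) applies with $p=1/2$ and $\omega=(T-1)/3-2$, and gives $\mathrm{gen}\ge1/4$.

At the first step, the population gradient is zero and at most $n$ coordinates of $G_1$ are nonzero. With $\lambda$ set to zero, we therefore have $D_1\le n+o(1)$. All later $D_t$ can be made arbitrarily small. For $\sigma_t=T^{1/3}$, expression (2) is then $O(T^{-1/3})$, and $|\Delta_{\sigma_{1:T+1}}|=O(T^{5/3}/\omega^2)=O(T^{-1/3})$. ∎
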